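# The Cost of Guaranteed Local Stability in Neural Network Feedback Control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The QRnet controllers of Nakamura-Zimmerer, Gong, and Kang are locally stabilizing for all weights, because their gain at the equilibrium is fixed to the LQR gain. We ask how many neurons this guarantee costs. If a network without the guarantee exponentially stabilizes a compact set in $\mathbb R^n$, we show that a Jacobian QRnet with the same depth and $n$ more neurons per layer stabilizes the same set, at an arbitrarily close control cost. The overhead does not depend on the plant, the set, the stability margin, or the tolerance, and it cannot be reduced. If the original controller is only asymptotically stabilizing, then the overhead is unbounded, already in the plane. The upper bound rests on a new fact about matrices: any two Hurwitz matrices of order $n$ are joined by $n$ absolutely stable rank-one steps. This fact also shows that any two exponentially stabilizing feedbacks, one local and one global, can be united by static feedback.

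## I. INTRODUCTION

An accurate neural network (NN) approximation of an optimal feedback law need not be stabilizing. Nakamura-Zimmerer, Gong, and Kang [1] address this with the "Jacobian" and "matrix" *QRnet* architectures, which reproduce the linear quadratic regulator (LQR) gain at the equilibrium whatever their weights. Their earlier architectures [2] leave this gain free. Fixed local gains continue to be used in learning-based design [3]. If dynamic controllers are allowed, a linear feedback plus a stable residual parametrizes all locally exponentially stabilizing policies [4].

Fixing the gain discards almost all stabilizing controllers, which raises a question. *If a network without the guarantee stabilizes a given set, does some QRnet stabilize it too, and how much larger must it be?* The approximation theorems of [1] do not decide this. They apply to targets which already have the LQR gain, they give no bound on size, and uniform approximation does not by itself preserve a region of attraction. Correcting the Jacobian takes only a few neurons, but the transition between the two gains can create spurious steady states (Section IV-A).

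Even without a limit on size, this is an instance of the problem of uniting local and global controllers [5], which need not have a continuous static solution [6]. Static solutions are known for strict feedback and feedforward systems [7], [8], feedback linearizable systems [9], and systems with a suitable contraction metric [10]. For general control-affine systems, the best result we know is due to Andrieu and Prieur [11]; see also [8, Theorem 3]. It requires one linear feedback to decrease the quadratic parts of both a local and a global Lyapunov function. Such control sharing can fail for linear systems once $n\ge3$ [12]. None of these results bounds the size of the controller.

We remove the structural and compatibility assumptions and find the exact worst-case overhead of the Jacobian architecture. Our correction is a sum of saturations at separated scales, a device due to Teel [13] and Sussmann, Sontag, and Yang [14]. They use it to stabilize linear systems with bounded controls, and their designs choose the local gain. Here the gains at both ends are prescribed and arbitrary.

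Section II fixes the setting, and Section III states the bounds on width. Section IV describes the construction and its application to uniting controllers. Section V summarizes the results and their limits. Proofs are collected in the Appendix.

## II. PROBLEM SETTING

As in [1], we consider

$$\dot x=f(x,u),\qquad J[u;x_0]=\int_0^\infty \mathcal L(x,u)\,dt,\qquad x\in\mathbb R^n,\quad u\in\mathbb U. \tag{1}$$

Here $f$ is $\mathcal C^1$ with $f(0,0)=0$, and $\mathcal L\geq0$ is smooth with $\mathcal L(0,0)=0$. The set $\mathbb U$ is $\mathbb R^m$ or a box with $0$ in its interior. The linearization $(A,B)$ is controllable. The associated LQR problem has value $x^TPx$ and gain $K$, with $A-BK$ Hurwitz.

A feedback $k$ *stabilizes* a compact set $\mathbb X$ if

1. $k$ is locally Lipschitz, $\mathcal C^1$ near $0$, and $k(0)=0$;
2. the closed loop Jacobian at $0$ is Hurwitz;
3. every trajectory starting in $\mathbb X$ converges to $0$.

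We write the controllers of [1] as $\hat u(x)=H(x,z(x))$, where $z(x)\in\mathbb R^d$ is the learned part. For the $u$-type ($d=m$) and the $\lambda$-type ($d=n$), respectively,

$$H(x,z)=\sigma[\operatorname{sat}(-Kx)+z],\qquad H(x,z)=\arg\min_{u\in\mathbb U}\{\mathcal L(x,u)+(2Px+z)^Tf(x,u)\}.$$

Here $\operatorname{sat}$ is the projection onto $\mathbb U$, and $\sigma$ is a logistic diffeomorphism onto the interior of $\mathbb U$ with $\sigma(0)=0$ and $\sigma'(0)=I$. Both are the identity if $\mathbb U=\mathbb R^m$. We assume that $H$ is locally Lipschitz and $\mathcal C^1$ near the origin, with $H(0,0)=0$ and $H_x(0,0)=-K$. This always holds for the $u$-type. It holds for the $\lambda$-type when, for example, $f$ is control-affine and the control cost is quadratic.

Let $\mathcal N$ be a $\tanh$ network with $L$ hidden layers (its *depth*), each with at most $w$ neurons (its *width*). A *free network* is a controller given by one of

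$$z(x)=\Lambda x+\mathcal N(x)-\mathcal N(0), \tag{2}$$

$$z(x)=[\Lambda+\mathcal N(x)-\mathcal N(0)]\,x, \tag{3}$$

where $\Lambda\in\mathbb R^{d\times n}$ is arbitrary and $\mathcal N$ is matrix-valued in (3). The class (2) contains $u$-*QRnet* and $\lambda$-*QRnet* from [2] ($\Lambda=0$). It also contains the standard networks vanishing at the origin, for the value gradient ($\Lambda=-2P$) and for an unconstrained control ($\Lambda=K$).

The architectures with the guarantee are exactly those with $z'(0)=0$. A *Jacobian QRnet* is (2) with $\Lambda=-\mathcal N'(0)$, and a *matrix QRnet* is (3) with $\Lambda=0$.

## III. WIDTH REQUIREMENTS OF THE QRnet ARCHITECTURES

### A. A UNIFORM UPPER BOUND

**Theorem 1 (Overhead of the guarantee):**
Suppose a free network (2) of depth $L$ and width $w$ stabilizes $\mathbb X$, and let $\delta>0$. Then some Jacobian *QRnet* $\tilde u=H(x,\tilde z(x))$ of depth $L$ and width $w+n$ stabilizes $\mathbb X$ and satisfies

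$$\sup_{x\in\mathbb R^n}|\tilde z(x)-z(x)|\le\delta,\qquad \sup_{x_0\in\mathbb X}\big|J[\tilde u;x_0]-J[\hat u;x_0]\big|\le\delta .$$

For the $u$-type with $m=1$, width $w+\lceil n/2\rceil$ suffices. For a free network (3), the same conclusions hold with a matrix *QRnet* of width $w+2n$.

It follows that the architectures are universal in a closed loop sense. The target below need not be optimal or have the LQR gain, so the result also applies to problems whose optimal feedback is discontinuous.

**Corollary 1 (Closed loop universality):**
Let $k$ be any feedback which stabilizes $\mathbb X$, and let $\delta>0$. There are $u$-type Jacobian and matrix *QRnet*s of depth one which stabilize $\mathbb X$ with costs uniformly within $\delta$ of $J[k;\cdot]$ on $\mathbb X$.

### B. SHARPNESS

An overhead of $n$ can be necessary at any depth. Take $\dot x=|x|^2x+u$ and $\mathcal L=|x|^2+|u|^2$, so that $K=I$. The free network $u=-5x$ has no neurons and stabilizes the ball of radius $2$. A Jacobian or matrix *QRnet* with fewer than $n$ neurons in its first layer equals $-x$ on some line through the origin. It therefore has an equilibrium on the unit sphere.

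One might hope that a network which is already wide could absorb the constraint by retraining. The next result rules this out.

**Theorem 2 (Exact worst-case width):**
For all $w\ge n\ge2$ there is a smooth problem (1), with $\mathbb U=\mathbb R^w$ and quadratic cost, such that a standard network of depth one and width $w$ stabilizes $\mathbb X=\{|x|\le3\}$, but no $u$-type Jacobian *QRnet* of depth one and width less than $w+n$ does.

### C. ASYMPTOTIC STABILITY IS NOT ENOUGH

Theorem 1 is uniform in the stability margin, so it is natural to expect it to survive when the margin is zero. In fact no bound survives.

**Theorem 3 (Unbounded overhead):**
For all $L$ and $w$ there is a smooth control-affine problem (1), with $n=m=2$, $B=I$, and $\mathcal L=|x|^2+|u|^2$, having the following properties. The origin is globally asymptotically stable under $u\equiv0$. Every Jacobian or matrix *QRnet* of either type, with depth at most $L$ and width at most $w$, has a nonzero closed loop equilibrium in the unit disc.

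## IV. REPLACING THE LOCAL GAIN

### A. MATCHING THE JACOBIAN

Two gains differ by a matrix of rank at most $m$, so $m$ small neurons can turn one into the other. However, every way of doing so may destroy stability. Consider

$$\dot x_1=x_2,\quad \dot x_2=u_1,\quad \dot x_3=u_2,\qquad u_\pm(x)=\big(-2x_2\mp x_3,\ \pm(x_1+2x_2)\big).$$

Both feedbacks give the Hurwitz polynomial $s^3+2s^2+2s+1$. A two-neuron correction vanishing at $0$ can be written as $\phi(x)=\sum_{i=1}^2\gamma_i\psi_i(y_i)$. Here $y_i=c_i^Tx$, and each $\psi_i$ is bounded with $\psi_i(0)=0$ and $\psi_i'(0)=1$.

Suppose $u_-+\phi$ has the Jacobian of $u_+$. On the plane $x_2=0$ we have $u_+=-u_-$, and this map is invertible. Hence $(y_1,y_2)$ are coordinates on the plane, and there

$$u_-+\phi=\textstyle\sum_i\gamma_i\,[\psi_i(y_i)-y_i/2].$$

Taking $y_2=0$ and a positive root $y_1$ of $\psi_1(y)=y/2$ gives an equilibrium with $0<|x|\le\sup|\phi|$. So three neurons are needed, although the rank is two.

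### B. CHAINS OF RANK-ONE LINKS

Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is $\mathcal C^1$, globally Lipschitz, and satisfies $0\le y\psi(y)\le y^2$. Call a pair of vectors $(b,c)$ a *link* from a matrix $M$ if

$$\dot x=Mx+b\,\psi(c^Tx) \tag{4}$$

is globally exponentially stable for every admissible $\psi$. In particular, $M+\theta bc^T$ is then Hurwitz for $0\le\theta\le1$.

**Proposition 1 (Rank-one chains):**
Let $M_0,M_*\in\mathbb R^{n\times n}$ be Hurwitz. There are a basis $v_1,\dots,v_n$ and vectors $c_1,\dots,c_n$, with $c_j^Tv_j=1$ and $c_j^Tv_i=0$ for $i<j$, such that in the recursion

$$b_j=(M_*-M_{j-1})v_j,\qquad M_j=M_{j-1}+b_jc_j^T, \tag{5}$$

each $(b_j,c_j)$ is a link from $M_{j-1}$. Moreover, $M_n=M_*$.

The recursion (5) is a Broyden-type secant update, and its termination in $n$ steps is classical [15]. The new point is that every step can be made absolutely stable. No controllability is required, and every $b_j$ lies in the range of $M_*-M_0$, so each step can be realized through the input.

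### C. NONLINEAR SYSTEMS

We now assign one neuron to each link. Consider $\dot x=F(x,z)$ with input $z\in\mathbb R^d$, where $F$ is locally Lipschitz, $\mathcal C^1$ near the origin, and $F(0,0)=0$. Put $G=F_z(0,0)$. Fix a continuous running cost which is $O(|x|^2+|z|^2)$ at the origin.

**Theorem 4 (Gain replacement):**
Suppose $z(\cdot)$ stabilizes $\mathbb X$ with closed loop Jacobian $M$, and $M+G\Gamma$ is Hurwitz. There is a decomposition $\Gamma=\sum_{j=1}^n\gamma_jc_j^T$ with the following property. For every bounded admissible $\psi$ with $\psi'(0)=1$ and every $\delta>0$, there are $\varepsilon_j>0$ such that

$$\phi(x)=\sum_{j=1}^n\varepsilon_j\gamma_j\,\psi(c_j^Tx/\varepsilon_j) \tag{6}$$

satisfies $\sup|\phi|\le\delta$, and $z+\phi$ stabilizes $\mathbb X$ with cost uniformly within $\delta$ of that of $z$. If $d=1$ and $(M,G)$ is controllable, then $\lceil n/2\rceil$ terms suffice.

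Note that $\phi'(0)=\Gamma$, and that the Lipschitz constant of $\phi$ stays bounded as $\delta\to0$. Multiplying (6) by a cutoff gives a global statement.

**Corollary 2 (Uniting local and global controllers):**
Let $k_0$ and $k_\infty$ be feedbacks for (1) satisfying conditions 1 and 2 of Section II, and let $O$ be a neighborhood of $0$. There is a static feedback, as smooth as $k_0$ and $k_\infty$, which equals $k_0$ near $0$, equals $k_\infty$ outside $O$, and has exactly the region of attraction of $k_\infty$.

## V. CONCLUSION

Table 1 collects the bounds. Among exponentially stabilizing controllers, the guarantee of [1] costs no achievable performance and only a fixed amount of width.

| original controller | architecture with the guarantee | worst-case extra width |
|---|---|---|
| (2), exponentially stabilizing | Jacobian *QRnet* | exactly $n$ |
| the same, $u$-type with $m=1$ | Jacobian *QRnet* | at most $\lceil n/2\rceil$ |
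| (3), exponentially stabilizing | matrix *QRnet* | between $n$ and $2n$ |
| only asymptotically stabilizing | either | unbounded, already for $n=2$ |

Table 1: Width needed to add the local stability guarantee.

These are results on representation. The weights $c_j/\varepsilon_j$ may be large, and we make no claim that training finds them. We have not determined the exact overhead for fixed $m$ and large $n$. We also do not know whether asymptotic stabilization always implies that a *QRnet* of some finite size succeeds. That question seems to involve the topology of Lyapunov sublevel sets studied in [16].

## APPENDIX: PROOFS

We use two kinds of link. The first is an explicit rank-one instance of the projection lemma for matrix inequalities [17]. The second is the classical planar case of Aizerman's problem, with stable hidden modes allowed.

**Lemma 1 (Quadratic links):**
Let $S\succ0$ and $W=-(SM+M^TS)\succ0$. If $v^TSM_*v<0$ and $b=(M_*-M)v$, then there is $c$ with $c^Tv=1$ such that $(b,c)$ is a link from $M$.

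*Proof:* Put $\tilde v=W^{1/2}v$ and $\tilde b=W^{-1/2}Sb$. The hypothesis reads $2\tilde b^T\tilde v<|\tilde v|^2$. Hence $|\tilde v-\tilde b|>|\tilde b|$ and $\tilde v^T(\tilde v-\tilde b)>0$. Define

$$\tilde c=\frac{\tilde v-\tilde b}{\tilde v^T(\tilde v-\tilde b)},\qquad c=W^{1/2}\tilde c .$$

Then $c^Tv=1$, and

$$1-\tilde b^T\tilde c=\tilde c^T(\tilde v-\tilde b)=|\tilde c|\,|\tilde v-\tilde b|>|\tilde c|\,|\tilde b|.$$

Thus $\mu:=\tilde b^T\tilde c+|\tilde b||\tilde c|$ lies in $[0,1)$. Write $\psi(c^Tx)=\theta c^Tx$ with $\theta\in[0,1]$, and $\tilde x=W^{1/2}x$. Along (4),

$$\tfrac{d}{dt}x^TSx=-|\tilde x|^2+2\theta(\tilde b^T\tilde x)(\tilde c^T\tilde x)\le-(1-\mu)|\tilde x|^2 .\qquad ∎$$

**Lemma 2 (Planar links):**
Let $M$ be Hurwitz, and suppose $1-c^T(sI-M)^{-1}b=q(s)/p(s)$ for monic Hurwitz quadratics $p,q$. Then $(b,c)$ is a link from $M$.

*Proof:* Write $p=s^2+\alpha_0s+\beta_0$ and $q=s^2+\alpha_1s+\beta_1$. All four coefficients are positive. Along (4), let $y=c^Tx$ and $h(t)=c^Te^{tM}x(0)$. Then $\hat y=y-h$ is the zero-state response of $(p-q)/p$ to $\psi(y)$, so

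$$\dot{\hat y}=\zeta-\alpha_0\hat y+(\alpha_0-\alpha_1)\psi(y),\qquad \dot\zeta=-\beta_0\hat y+(\beta_0-\beta_1)\psi(y),$$

with $\hat y(0)=\zeta(0)=0$. Equivalently,

$$\dot y=\zeta-\alpha(y)y+\dot h+\alpha_0h,\qquad \dot\zeta=-\beta(y)y+\beta_0h,$$

where $\alpha(y)y=\alpha_0(y-\psi(y))+\alpha_1\psi(y)$, and likewise for $\beta$. The values $\alpha(y)$ and $\beta(y)$ lie in fixed compact subsets of $(0,\infty)$.

For small $\kappa>0$, the function

$$E=\int_0^y\beta(s)s\,ds+\tfrac12\zeta^2-\kappa y\zeta$$

is comparable to $y^2+\zeta^2$ and has gradient $O(|y|+|\zeta|)$. Apart from the terms containing $h$, its derivative is $-\beta(\alpha-\kappa)y^2+\kappa\alpha y\zeta-\kappa\zeta^2$, which is uniformly negative definite for small $\kappa$. Therefore $\dot E\le-\mu E+C(h^2+\dot h^2)$ for some $\mu,C>0$. So $y$ decays exponentially, with a bound proportional to $|x(0)|$. Since $M$ is Hurwitz and $|\psi(y)|\le|y|$, so does $x$. ∎

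### A. PROOF OF PROPOSITION 1

By (5), $M_*-M_j=(M_*-M_{j-1})(I-v_jc_j^T)$. The conditions on $c_j^Tv_i$ then imply that $M_j=M_*$ on $v_1,\dots,v_j$. In particular $M_n=M_*$.

We construct the vectors by induction on $n$. Let $V$ be a minimal nonzero real invariant subspace of $M_*$. Its dimension $k$ is $1$ or $2$.

*First link.* Choose $S\succ0$ with $SM_0+M_0^TS\prec0$. The trace of $M_*|_V$ is negative. Computing it in an $S$-orthonormal basis of $V$, we find $v_1\in V$ with $v_1^TSM_*v_1<0$. Lemma 1 supplies $c_1$. Thus $M_1$ is Hurwitz and $M_1v_1=M_*v_1$.

*Second link, if $k=2$.* Put $v_2=M_*v_1=M_1v_1$, which is independent of $v_1$ by minimality of $V$. The minimal polynomial $g$ of $v_1$ under $M_1$ is Hurwitz of degree at least two, so it has a monic real quadratic factor $p$.

The linear map $c\mapsto c^T(sI-M_1)^{-1}v_1$ has rank $\deg g$, the dimension of the cyclic subspace of $v_1$. It is therefore onto the strictly proper rational functions with denominator $g$. Choose $c_2$ with

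$$c_2^T(sI-M_1)^{-1}v_1=1/p(s).$$

Expansion at $s=\infty$ gives $c_2^Tv_1=0$ and $c_2^Tv_2=1$. Since $v_2=M_1v_1$, we also get $c_2^T(sI-M_1)^{-1}v_2=s/p(s)$.

Let $q=s^2+\alpha s+\beta$ be the characteristic polynomial of $M_*|_V$, so that $(sI-M_*)v_2=(s+\alpha)v_2+\beta v_1$. Using $b_2=(sI-M_1)v_2-(sI-M_*)v_2$, we obtain

$$1-c_2^T(sI-M_1)^{-1}b_2=c_2^T(sI-M_1)^{-1}\big[(s+\alpha)v_2+\beta v_1\big]=\frac{q(s)}{p(s)} .$$

By Lemma 2, $(b_2,c_2)$ is a link from $M_1$.

*Remaining links.* The matrices $M_k$ and $M_*$ now agree on $V$ and leave it invariant. If $k<n$, they induce Hurwitz maps on $\mathbb R^n/V$, to which we apply the induction hypothesis. Lift the resulting basis to $v_{k+1},\dots,v_n$. Pull the resulting functionals back to $c_{k+1}^T,\dots,c_n^T$, which vanish on $V$. The conditions on $c_j^Tv_i$ hold, and (5) projects to the recursion on the quotient.

For $j>k$, the system $\dot x=M_{j-1}x+b_j\psi(c_j^Tx)$ projects to a globally exponentially stable system on $\mathbb R^n/V$. Hence $c_j^Tx$ decays exponentially, with a bound proportional to $|x(0)|$. The matrix $M_{j-1}$ is Hurwitz by the preceding link, so $x$ decays in the same way. ∎

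### B. PROOF OF THEOREM 4

We first add a single neuron. The extra term $e_\varepsilon$ below is needed only for Corollary 1.

**Lemma 3 (Adding one neuron):**
Suppose $z$ stabilizes $\mathbb X$ with closed loop Jacobian $M$. Let $(G\gamma,c)$ be a link from $M$, and let $\psi$ be bounded and admissible. Put

$$z_\varepsilon(x)=z(x)+\varepsilon\gamma\psi(c^Tx/\varepsilon)+e_\varepsilon(x),$$

where $e_\varepsilon$ is locally Lipschitz and $\mathcal C^1$ near $0$, and $|e_\varepsilon(x)|/|x|\to0$ uniformly on bounded sets as $\varepsilon\to0$. Then $z_\varepsilon$ stabilizes $\mathbb X$ for small $\varepsilon$, and its cost converges to that of $z$ uniformly on $\mathbb X$.

*Proof:* The fields $g_\varepsilon(x)=Mx+\varepsilon G\gamma\psi(c^Tx/\varepsilon)$ are rescalings of one globally exponentially stable field. They share a Lipschitz constant $\kappa$, and a time $T$ at which every solution has shrunk by a factor of at least $4$.

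Choose $\eta\in(0,1]$ with $\eta Te^{(2\kappa+1)T}\le1/4$. Near $0$ we have $|z_\varepsilon(x)|\le C|x|$, uniformly for small $\varepsilon$. Differentiability of $F$ and $z$ at the origin thus gives $R>0$ such that, for all small $\varepsilon$,

$$|F(x,z_\varepsilon(x))-g_\varepsilon(x)|\le\eta|x|\qquad\text{for } |x|\le R.$$

Let $|x(0)|\le r:=Re^{-(\kappa+1)T}$. By Gronwall's inequality, $|x(t)|\le e^{(\kappa+1)t}|x(0)|$ on $[0,T]$, and $x(T)$ differs from the corresponding solution for $g_\varepsilon$ by at most $|x(0)|/4$. Hence $|x(T)|\le|x(0)|/2$. Iterating gives exponential decay from the ball of radius $r$, with $r$ and the decay constants independent of $\varepsilon$. The closed loop Jacobian tends to the Hurwitz matrix $M+\psi'(0)G\gamma c^T$.

Under $z$, convergence to $0$ is uniform on the compact set $\mathbb X$. So at some time $T_1$, all trajectories from $\mathbb X$ lie in the ball of radius $r/2$. Since $z_\varepsilon\to z$ locally uniformly, the trajectories converge uniformly over $\mathbb X$ on bounded time intervals. For small $\varepsilon$ they lie in the ball of radius $r$ at time $T_1$, so $z_\varepsilon$ stabilizes $\mathbb X$. The costs converge uniformly on bounded time intervals, and their tails are uniformly exponentially small. ∎

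Now apply Proposition 1 with $M_0=M$ and $M_*=M+G\Gamma$. Define

$$\Gamma_0=\Gamma,\qquad \gamma_j=\Gamma_{j-1}v_j,\qquad \Gamma_j=\Gamma_{j-1}-\gamma_jc_j^T .$$

By induction, $M_*-M_j=G\Gamma_j$, $b_j=G\gamma_j$, and $\Gamma_j$ annihilates $v_1,\dots,v_j$. Thus $\Gamma_n=0$, which is the required decomposition. Apply Lemma 3 successively for $j=1,\dots,n$, choosing $\varepsilon_j$ so that the feedback and the cost each change by at most $\delta/n$. After step $j$ the closed loop Jacobian is $M_j$, so the next link applies.

Finally, let $d=1$ and let $(M,G)$ be controllable. Factor the characteristic polynomials of $M$ and $M_*$ into $\lfloor n/2\rfloor$ real quadratics each, plus one linear factor if $n$ is odd. Exchange the factors one at a time. By pole placement, each intermediate polynomial belongs to a unique matrix $M_j=M+Gg_j^T$, where $g_0=0$ and the last $g_j^T$ is $\Gamma$. With $\gamma_j=1$ and $c_j=g_j-g_{j-1}$,

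$$1-c_j^T(sI-M_{j-1})^{-1}G=\frac{\det(sI-M_j)}{\det(sI-M_{j-1})}$$

is the ratio of the two exchanged factors. Lemma 2 shows that each step is a link; for linear factors, multiply both by $s+1$. We conclude as before. ∎

### C. PROOF OF THEOREM 1

Apply Theorem 4 to $F(x,z)=f(x,H(x,z))$, with running cost $\mathcal L(x,H(x,z))$ and $\Gamma=-z'(0)$. Then $M+G\Gamma=A-BK$ is Hurwitz. For the $u$-type, $G=B$ and $(M,G)$ is controllable, which gives the count for $m=1$.

For (2), let $\psi$ be the $L$-fold composition of $\tanh$. It is bounded and admissible, with $\psi'(0)=1$. Each term of (6) uses one neuron per layer, so $\tilde{\mathcal N}=\mathcal N+\phi$ has the stated size. Since $\tilde{\mathcal N}'(0)=-\Lambda$,

$$z(x)+\phi(x)=-\tilde{\mathcal N}'(0)x+\tilde{\mathcal N}(x)-\tilde{\mathcal N}(0),$$

which is a Jacobian *QRnet*.

For (3), let $\Theta$ be the $(L-1)$-fold composition of $\tanh$, and put

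$$\beta(y)=\frac{\Theta\big(\tanh(y+1)-\tanh(y-1)\big)}{\Theta(2\tanh1)},\qquad \psi(y)=y\beta(y).$$

We have $0<\beta\le\beta(0)=1$, and $\beta,\beta'$ decay exponentially. So $\psi$ is again bounded and admissible, with $\psi'(0)=1$. The network

$$\tilde{\mathcal N}(x)=\mathcal N(x)+\sum_j\gamma_jc_j^T\,\beta(c_j^Tx/\varepsilon_j)$$

has width $w+2n$, and $\tilde{\mathcal N}(0)=\mathcal N(0)-\Lambda$. Hence $z(x)+\phi(x)=[\tilde{\mathcal N}(x)-\tilde{\mathcal N}(0)]x$, which is a matrix *QRnet*. ∎

### D. PROOFS OF COROLLARIES 1 AND 2

*Corollary 1.* We use Hornik's theorem [18]: $\tanh$ networks of depth one are dense in $\mathcal C^0$ and in $\mathcal C^1$ on closed balls.

For $0<\varepsilon<1$, let $\zeta(x)=\sigma^{-1}((1-\varepsilon)k(x))-\operatorname{sat}(-Kx)$. Then $\zeta(x)=Z(x)x$, where

$$Z(x)=\zeta'(0)+(\zeta(x)-\zeta'(0)x)\,x^T/|x|^2$$

extends continuously to $0$. Approximating $Z$ uniformly gives a free network (3) with $|z(x)-\zeta(x)|\le\varepsilon|x|$ for $|x|\le1/\varepsilon$. Approximating this smooth $z$ in $\mathcal C^1$ gives a free network (2) with error at most $2\varepsilon|x|$.

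Since $\sigma$ is Lipschitz, in both cases $|\hat u_\varepsilon(x)-k(x)|/|x|\to0$ uniformly on bounded sets. Lemma 3, with $F(x,u)=f(x,\operatorname{sat}u)$ and $\gamma=0$, shows that $\hat u_\varepsilon$ stabilizes $\mathbb X$ for small $\varepsilon$, with cost tending to that of $k$. Now apply Theorem 1. ∎

*Corollary 2.* Let $\Omega$ be the region of attraction of $k_\infty$. Choose a closed ball $\mathbb X\subset O\cap\Omega$ about $0$ on which $k_\infty$ takes values in the interior of $\mathbb U$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in $\mathbb X$, and equal to $1$ near $0$.

Apply Theorem 4 to $F(x,z)=f(x,\operatorname{sat}(k_\infty(x)+\chi(x)z))$, with $z\equiv0$, $\psi=\tanh$, and $\Gamma=k_0'(0)-k_\infty'(0)$. For small $\delta$ the saturation is inactive. So $k_1=k_\infty+\chi\phi$ stabilizes $\mathbb X$ and has the Jacobian of $k_0$. Trajectories from $\Omega$ are unchanged until they meet $\mathbb X$, and the others never meet it. Thus the region of attraction is still $\Omega$.

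Since $k_0-k_1=o(|x|)$, one quadratic Lyapunov function decreases strictly, on a small sublevel ellipsoid inside $\mathbb X$, under all pointwise convex combinations of $k_0$ and $k_1$. The feedback $k_1+\chi(x/\rho)(k_0-k_1)$ has the required properties once $\chi(\cdot/\rho)$ is supported in that ellipsoid. ∎

### E. PROOF OF THEOREM 2

*The plants.* Let $K$ have pairwise nonparallel unit rows $a_1^T,\dots,a_w^T$, with $a_i=e_i$ for $i\le n$. Put $k(x)=-2\tanh(Kx)$, taken componentwise. For $0<\delta<1$, let $\chi_\delta:\mathbb R^n\to[0,1]$ be smooth, zero near the origin, and equal to $1$ for $|x|\ge\delta/2$. Define

$$f_\delta(x,u)=(1-\chi_\delta(x))K^Tu-\chi_\delta(x)\big(\delta^2-|u-k(x)|^2\big)x,\qquad \mathcal L=|Kx|^2+|u|^2 .$$

Here $A=0$, $B=K^T$, and $P=I$, so the LQR gain is indeed $K$. Under $k$, the norm $|x|$ decreases strictly and the Jacobian is $-2K^TK$. Thus $k$ stabilizes $\mathbb X$.

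For $|x|>\delta/2$, the motion under any feedback $\hat u$ is radial. A trajectory starting there with $|\hat u-k|\ge\delta$ can never come closer to the origin. Hence every $\hat u$ which stabilizes $\mathbb X$ satisfies $|\hat u-k|<\delta$ for $\delta\le|x|\le3$.

Suppose that every $f_\delta$ admits a stabilizing Jacobian *QRnet* of width $w+n-1$. Its learned part has the form

$$z^\delta(x)=\sum_{j=1}^{w+n-1}d_j\,\rho_j(\theta_j^Tx),\qquad \rho_j(s)=\tanh(\alpha_js+\beta_j)-\tanh\beta_j-\alpha_js\operatorname{sech}^2\beta_j ,$$

where $|\theta_j|=1$ and all parameters depend on $\delta$. As $\delta\to0$, we have $z^\delta(x)\to\tau(Kx)$ locally uniformly on $0<|x|\le3$, where $\tau(t)=t-2\tanh t$. Pass to a sequence along which each $\theta_j$ has a limit $\bar\theta_j$.

*Claim.* Suppose a sum of scalar functions of the forms $\theta_j^Tx$, $j\in\mathcal J$, converges in this sense to $\sum_i\ell_i\tau(a_i^Tx)$. If $\ell_i\ne0$, then $a_i=\pm\bar\theta_j$ for some $j\in\mathcal J$.

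Otherwise, for each $j\in\mathcal J$ there are convergent vectors $\xi_j\perp\theta_j$ with $a_i^T\xi_j=1$. For each $l\neq i$, choose also $\xi_l'\perp a_l$ with $a_i^T\xi_l'=1$. Near a point of the unit sphere, apply the finite differences with all the small increments $s\xi_j$ and $s\xi_l'$. Together they annihilate the sum and every term of the limit except the $i$-th. So the differences of $\tau$ of a fixed order vanish on an interval for all small steps $s$. This is impossible, because $\tau$ is analytic and not a polynomial.

*Conclusion.* Apply the claim to the first $n$ components of $z^\delta$. After renumbering, $\bar\theta_i=\pm e_i$ for $i\le n$. Only $w-1$ other neurons remain, so there is a unit vector $\ell^\delta\in\mathbb R^w$ orthogonal to all $d_j$ with $j>n$. Along a subsequence, $\ell^\delta\to\ell$. The claim applied to $(\ell^\delta)^Tz^\delta$ gives $\ell_i=0$ for $i>n$. Hence $\ell_i\ne0$ for some $i\le n$.

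Choose $\xi^\delta\to e_i$ orthogonal to $\theta_j$ for all $j\le n$, $j\ne i$. Since $\rho_j(0)=0$,

$$(\ell^\delta)^Td_i\ \rho_i(t\,\theta_i^T\xi^\delta)=(\ell^\delta)^Tz^\delta(t\xi^\delta)\longrightarrow\ell_i\tau(t),\qquad |t|\le2 .$$

The derivative $\rho_i'(s)=\alpha_i[\operatorname{sech}^2(\alpha_is+\beta_i)-\operatorname{sech}^2\beta_i]$ does not change sign where $\alpha_i\beta_is\ge0$. So each function on the left is monotone on $[0,2]$ or on $[-2,0]$, and the same holds for the limit. But $\tau$ is odd and $\tau(1)<\tau(0)<\tau(2)$, a contradiction. Thus some $f_\delta$ has the stated property. ∎

### F. PROOF OF THEOREM 3

We take

$$f(x,u)=Y(x)+(1-|x|^2)u,\qquad |Y(x)|=\rho(x):=e^{-1/|x|^2},$$

and choose the direction of $Y$ last. Whatever this direction, $A=0$ and $B=K=P=I$, and $H(x,z)$ is either $-x+z$ or $-(1-|x|^2)(x+z/2)$. So the family of *QRnet*s does not depend on the choice.

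*A regular arc.* Given a *QRnet* $\hat u$, put $v(x)=(1-|x|^2)\hat u(x)$. Then $v(x)=-x+O(|x|^2)$, while $v=0$ on the unit circle. On the ray of polar angle $\varphi\in[0,1]$ there is therefore a smallest radius $r(\varphi)\in(0,1)$ at which $|v|=\rho$. Denote that point by $x(\varphi)$.

The function $r$, and the signs of the two components of $v(x(\varphi))$ in the polar frame, are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, jointly in $\varphi$ and the weights. We use the uniform monotonicity theorem [19]: each member of a definable family of functions of one variable is continuous and monotone between boundedly many points, with a bound depending only on the family.

It gives $N_0=N_0(L,w)$ such that every *QRnet* in question has an open interval $I$, of length at least $1/N_0$, on which $r$ is continuous and monotone and both signs are constant. On $I$, the angle from $-x(\varphi)$ to $-v(x(\varphi))$ varies by at most $\pi/2$.

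*The drift.* Fix an integer $N>4\pi N_0$. On the punctured plane use the coordinates

$$a=\frac{N\varphi}{2\pi}\pmod N,\qquad s=\log|x|+\cos(4\pi a).$$

Call the squares of the integer grid *cells*, and their concentric squares of side $1/2$ *cores*. Let $\kappa$ be smooth, with $\kappa=1$ on $[0,0.4]$ and $\kappa=0$ on $[0.45,\infty)$. In each cell, let $\Phi_t$ rotate the coordinate circle of radius $R$ about the center through the angle $4\pi t\kappa(R)$. Then $\Phi=\Phi_1$ is a diffeomorphism which commutes with the dilation $x\mapsto ex$. It is the identity on the cores and near the cell boundaries.

Let $Y$ be the pushforward of the field $-x$ by $\Phi$, rescaled to length $\rho$, with $Y(0)=0$. The unit field $Y/\rho$ is invariant under the dilation, so its derivatives grow only polynomially in $1/|x|$. Hence $Y$ is smooth and flat at $0$. The function $|\Phi^{-1}(x)|$ is comparable to $|x|$ and decreases strictly along $Y$. Thus the origin is globally asymptotically stable under $u\equiv0$.

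The angle from $-x$ to $Y$ has a continuous real lift $\vartheta$ which vanishes on the cell boundaries. It is constant on each core. To find the constant, follow the corresponding lift for $\Phi_t$ as $t$ runs from $0$ to $1$. At the center of a cell, the pushed-forward vector makes two full turns. Hence $\vartheta=\pm4\pi$ on the cores.

*The equilibrium.* By the choice of $N$, the interval $I$ contains a full column $j\le a\le j+1$. At $a=j$, the arc has $\vartheta=0$. At $a=j+\frac14,\ j+\frac12,\ j+\frac34$, the term $\cos(4\pi a)$ equals $-1,\ 1,\ -1$. Since $r$ is monotone, $s$ changes along the arc by at least $2$ over one of these two subintervals. So the arc meets a core, where $\vartheta=\pm4\pi$.

The angle between $Y$ and $-v$ therefore sweeps an interval longer than $2\pi$, and at some point of the arc it is a multiple of $2\pi$. Both vectors have length $\rho$ there, so $Y+v=0$. This is a closed loop equilibrium with $0<|x|<1$. ∎
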